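# The Completeness Threshold of the Skew Spectrum of Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Skew Spectrum determines a generic function on the symmetric group, yet it keeps at most 85 numbers from a graph. Weighted directed hypergraphs of rank $q$ interpolate between these two cases. We locate the rank at which the Skew Spectrum becomes generically complete. For $n$ nodes and $Q=e\sqrt n$, it is
$$Q-\tfrac32Q^{2/3}+\tfrac38Q^{1/3}+O(\log n).$$
For the reduced Skew Spectrum it is $Q-2\sqrt Q+O(\log n)$. For every fixed $k\ge3$, the threshold of the $k$-Spectrum is $(e+o(1))n^{1/(k-1)}$, and we determine it to the same accuracy. The proof derives global uniqueness from the Jacobian at two special hypergraphs, which we construct at random.

## 1. Introduction

A permutation-invariant embedding is complete if it loses nothing but the numbering of the nodes. For the Skew Spectrum of Kondor and Borgwardt (2008), completeness depends on the kind of data being embedded. A function on $\mathbb S_n$ with invertible Fourier coefficients is determined up to translation (Kakarala, 1992). A weighted directed graph is a function on $\mathbb S_n/\mathbb S_{n-2}$, and its $n(n-1)$ weights are compressed into a bounded number of features.

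Bellante, Plávala and Luongo (2025) extend the Skew Spectrum to several orbits of data and to correlations of order $k$. They also propose to encode a hypergraph of rank $q$ by its adjacency tensor, a function on $\mathbb S_n/\mathbb S_{n-q}$. This encoding joins the two cases above, which are $q=n-1$ and $q=2$. It suggests two questions:

> *At what rank does the Skew Spectrum stop losing information about a generic hypergraph?*
>
> *How far does this rank move when the spectrum is reduced, or when its order is raised?*

Kondor (2007, Section 4) observed that Kakarala's invertibility hypothesis fails on every quotient $G/H$ with $H\neq1$. The general guarantees proved since then need very large representations. Bandeira et al. (2023) and Edidin and Katz (2025) show that degree three suffices when the generic group orbit is linearly independent, which here means $q\ge n-1$. Blum-Smith and Derksen (2025) show that degree $2D+1$ suffices when polynomials of degree at most $D$ span the rational functions over the invariant field. That requires at least $n!$ such polynomials, so for bounded degree it requires $q=\Omega(n)$. We know of no earlier completeness result of bounded order with $q=o(n)$ and a bounded number of orbits. Separating *all* inputs is a different problem, which already needs degree $\Omega(n^2)$ for weighted graphs (Hordan et al., 2026).

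We make three contributions.

1. *Thresholds.* We find the threshold of every $k$-Spectrum with $k\ge3$, and of the reduced Skew Spectrum, up to an additive $O(\log n)$.
2. *From local to global.* We show that an injective Jacobian at one symmetric and one antisymmetric input implies generic completeness, with no increase in the order.
3. *Isolating supports.* We construct such inputs once a suitable family of patterns outnumbers the weights by a polylogarithmic factor.

## 2. Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $n^{\underline q}=n!/(n-q)!$. Logarithms are natural. The order $k\ge3$ and the number of orbits $d$ are fixed, and implied constants may depend on them.

### 2.1. Hypergraphs as functions on $\mathbb S_n/\mathbb S_{n-q}$

A *hyperedge* is an injection $x:[q]\to[n]$, and $x(s)$ is the node in *slot* $s$. The set $X$ of hyperedges is a copy of $\mathbb S_n/\mathbb S_{n-q}$ and has size $N=n^{\underline q}$. A *hypergraph* is a function $f\in V=\mathbb R^X$. A hypergraph with $d$ *orbits* is an element $(f_1,\dots,f_d)$ of $V^d$. Isomorphisms relabel the nodes in all orbits at once.

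For $q\ge2$, let $\theta x$ be $x$ with its first two slots exchanged, and put $[x]=\{x,\theta x\}$. The involution $\theta$ has no fixed points and commutes with relabelings. It acts on $V$, with eigenspaces $V_+$ and $V_-$.

### 2.2. The spectra as multilinear forms

The *pattern* of a list $\mathbf a=(a_1,\dots,a_k)\in X^k$ is its class under relabeling. Put
$$T_{\mathbf a}(f_1,\dots,f_k)=\sum_{\phi}\prod_{j=1}^kf_j(\phi\circ a_j),\tag{1}$$
where $\phi$ runs over the injections from the nodes of $\mathbf a$ to $[n]$. These forms span all invariant $k$-linear forms on $V$. Up to normalization, the entries of the Multi-Orbit $k$-correlation are the numbers $T_{\mathbf a}(f_{i_1},\dots,f_{i_k})$. The *$k$-Spectrum* is a Fourier transform of the $k$-correlation, so it carries the same information. The *Skew Spectrum* is the case $k=3$.

For the *reduced Skew Spectrum* we follow Bellante et al. (2025, Sections 4.1 and 6), with $\mathbb S_{n-q}$ in place of $\mathbb S_{n-2}$. Let $(K_gf)(\sigma)$ be the average of $f(\sigma hg)$ over $h\in\mathbb S_{n-q}$, and let $s=f_{i_1}\cdot K_gf_{i_2}$. The entries $\hat s(\rho)^\dagger\hat f_{i_3}(\rho)$ are the Fourier coefficients of
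$$g'\longmapsto\frac1{n!}\sum_\sigma s(\sigma)f_{i_3}(\sigma g')=\frac1N\sum_{x\in X}s(x)\,(K_{g'}f_{i_3})(x).$$
The maps $K_g$ span the equivariant linear maps of $V$. Hence the reduced Skew Spectrum records exactly the values of the forms
$$T_{K,K'}(f_1,f_2,f_3)=\sum_{x\in X}f_1(x)\,(Kf_2)(x)\,(K'f_3)(x),\qquad K,K'\text{ equivariant}.\tag{2}$$

For either kind of spectrum, we write $\mathcal P$ for the span of the polynomials $T(f,\dots,f)$ on $V$.

**Definition 2.1 (Generic completeness).** A spectrum is *generically complete* if, for every $f\in V^d$ outside a proper algebraic subset, each hypergraph with the same spectrum is isomorphic to $f$ or, when $k$ is even, to $-f$. It is *generically flexible* if every $f$ outside a proper algebraic subset lies on a smooth curve along which the spectrum is constant.

The sign for even $k$ is unavoidable. Isomorphism classes are finite, so a flexible spectrum confuses almost every hypergraph with a continuum of non-isomorphic ones.

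## 3. Completeness thresholds

**Theorem 3.1 (Threshold of the $k$-Spectrum).** *Fix $k\ge3$ and $d\ge1$, and let $q_k=q_k(n)$ be defined by equation (6) below. There is a constant $C$ such that, for all large $n$, the $k$-Spectrum is*

1. *generically flexible if $1\le q\le q_k-C\log n$;*
2. *generically complete if $q_k+C\log n\le q\le n$.*

*With $Q=e\,n^{1/(k-1)}$, we have $q_k=Q-\frac k{k-1}Q^{1-1/k}+O(Q^{1-2/k})$. For the Skew Spectrum,*
$$q_3=Q-\tfrac32Q^{2/3}+\tfrac38Q^{1/3}+O(1).$$

**Theorem 3.2 (Threshold of the reduced Skew Spectrum).** *The same two conclusions hold for the reduced Skew Spectrum, with $q_k$ replaced by $Q-2\sqrt Q$, where $Q=e\sqrt n$.*

Theorem 3.1 immediately gives the order needed at a prescribed rank.

**Corollary 3.3 (Optimal order).** *Let $q=\lceil n^\alpha\rceil$ with $0<\alpha<1$ fixed. For large $n$, the least $k\ge3$ whose $k$-Spectrum is generically complete is $\lfloor1/\alpha\rfloor+2$.*

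**Intuition.** There are $q!^{k-1}$ patterns made of $k$ orderings of a single set, and about $n^q$ weights. These numbers cross near $q=en^{1/(k-1)}$. Patterns whose hyperedges overlap only partially produce the lower-order terms. Counting all patterns, however, gives the wrong answer. Most perturbations of a hypergraph are detected only by patterns in which the perturbed hyperedge is covered by the others.

Sections 4 and 5 give a sufficient condition for completeness. Section 6 gives a matching obstruction and proves both theorems.

## 4. From local to global completeness

An injective Jacobian normally shows only that a generic input is determined up to a finite list (Bandeira et al., 2023). For tensor decompositions, Casarotti and Mella (2023) pass from such a statement to uniqueness using the geometry of secant varieties. We use the splitting $V=V_+\oplus V_-$ instead.

**Lemma 4.1 (Two-point criterion).** *Let $V=V_+\oplus V_-$ be a finite-dimensional complex vector space. Let $\mathcal P$ be a space of forms of degree $k$ that contains the bihomogeneous components of its members, and let $\Phi$ be the map given by a basis of $\mathcal P$. Suppose that $d\Phi$ is injective at some point of $V_+$ and at some point of $V_-$.*

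*Then, for $f$ in a nonempty Zariski-open set, every $f'$ with $\Phi(f')=\Phi(f)$ equals $Af$ for some $A\in GL(V)$ with $\Phi\circ A=\Phi$.*

*Proof.* Let $U$ be the set of $g=g_++g_-$ such that $d\Phi$ is injective at $g$, at $g_+$ and at $g_-$. It is the intersection of three nonempty Zariski-open sets. The variety $Z=\overline{\Phi(V)}$ is irreducible of dimension $\dim V$. Its closed subset
$$Z_0=\operatorname{Sing}Z\ \cup\ \overline{\Phi(V\setminus U)}$$
has smaller dimension.

Take $f$ with $\Phi(f)\notin Z_0$, and let $\Phi(f')=\Phi(f)$. Both points lie in $U$, and at both of them $\Phi$ is a local biholomorphism to $Z$. So on a small product of balls around $f$ there is a biholomorphism $\psi$ onto an open subset of $U$, with $\psi(f)=f'$ and $\Phi\circ\psi=\Phi$.

The components of bidegrees $(k,0)$ and $(k-1,1)$ of members of $\mathcal P$ lie in $\mathcal P$. Therefore
$$\Phi(\psi(g)_+)=\Phi(g_+),\qquad d\Phi_{\psi(g)_+}\big(\psi(g)_-\big)=d\Phi_{g_+}(g_-).\tag{3}$$
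Differentiate the first identity along $V_-$. Since $d\Phi$ is injective at $\psi(g)_+$, the component $\psi(g)_+$ depends only on $g_+$. By symmetry, $\psi(g)_-$ depends only on $g_-$.

Now set $g_+=f_+$ in the second identity and apply a left inverse of $d\Phi_{f'_+}$. This shows that $\psi(g)_-$ is linear in $g_-$. By symmetry, $\psi(g)_+$ is linear in $g_+$. Thus $\psi$ is the restriction of an invertible linear map $A$. The identity $\Phi\circ A=\Phi$ holds on an open set, hence everywhere. ∎

**Proposition 4.2 (Completeness criterion).** *Let $q\ge2$, and let $\mathcal P$ come from the $k$-Spectrum or the reduced Skew Spectrum. If $d\Phi$ is injective at a point of $V_+$ and at a point of $V_-$, then the spectrum is generically complete for every $d$.*

*Proof.* The span of the forms (1) is closed under applying $\theta$ to any one argument. So is the span of the forms (2), because $\theta$ is equivariant and
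$$T_{K,K'}(\theta f_1,f_2,f_3)=T_{\theta K,\theta K'}(f_1,f_2,f_3).$$
Hence $\mathcal P$ contains the bihomogeneous components of its members, and Lemma 4.1 applies after complexification.

We identify the maps $A$. In both cases $\mathcal P$ contains
$$\sum_xf(x)^k,\qquad\Big(\sum_xf(x)\Big)^k,\qquad\sum_{x,y:\ x(s)=y(t)}f(x)^{k-1}f(y)\quad(s,t\in[q]).$$
The Hessian determinant of the first form is a nonzero multiple of $\prod_xf(x)^{k-2}$, and $A$ preserves it up to a scalar. By unique factorization, $(Af)(x)=\zeta_xf(\pi x)$ for a permutation $\pi$ of $X$. The second form shows that all $\zeta_x$ equal one $k$-th root of unity $\zeta$. The third family shows that
$$x(s)=y(t)\iff(\pi x)(s)=(\pi y)(t).$$
So $x(s)\mapsto(\pi x)(s)$ is a well-defined permutation of the nodes, and it induces $\pi$. If $f$ and $Af$ are real and nonzero, then $\zeta$ is real. This settles $d=1$.

For general $d$, take $f_1$ generic. After relabeling $f'$, and changing its sign if necessary, we have $f'_1=f_1$. The spectrum determines $d\Phi_{f_1}(f_i)$ for each $i$, and $d\Phi_{f_1}$ is injective. Hence $f'_i=f_i$. ∎

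## 5. Profiles and isolating supports

We evaluate the Jacobian at a very sparse hypergraph, where selected rows collapse to a single term. Related ideas include tropical specialization (Draisma, 2008) and collision-free supports in multi-reference alignment (Ghosh and Rigollet, 2023).

### 5.1. Profiles

The *profile* of a list $(a_1,\dots,a_k)$ is its Venn diagram. For each nonempty $S\subseteq[k]$, it records the number $m_S$ of nodes that lie in exactly the hyperedges $a_j$ with $j\in S$. Thus $\sum_{S\ni j}m_S=q$ for every $j$. The profile is *covered* if $m_{\{k\}}=0$. Put
$$v=\sum_Sm_S,\qquad R=q-m_{[k]},\qquad M=\frac{q!^k}{\prod_Sm_S!}.$$
If $v\le n$, there are exactly $M$ patterns with this profile, and each contains $n^{\underline v}$ lists.

**Definition 5.1 (Admissible profiles).** Let $q$ and the profile depend on $n$, with $n\to\infty$. The profile is *admissible* if:

- **(A1)** it is covered and invariant under permutations of $[k-1]$;
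- **(A2)** $(R+1)\log n=o(q)$, and either $R=0$ or $q\le3\sqrt n$;
- **(A3)** $M\ge N\log^kN$.

By (A2), either $v=q$ or $v=O(\sqrt n)$. In particular $v\le n$ for large $n$.

### 5.2. Isolation

A list $(x_j)_{j\in J}$ *matches* a list $(a_j)_{j\in J}$ if
$$a_j(s)=a_l(t)\ \Longrightarrow\ x_j(s)=x_l(t)$$
for all $j,l\in J$ and $s,t\in[q]$. For $\mathbf b\in X^k$, let $P_{\mathbf b}(f)$ be the sum of $\prod_jf(x_j)$ over the lists that match $\mathbf b$. This polynomial is invariant, so it belongs to the $k$-Spectrum.

Suppose that $k=3$ and that every common node of $b_1$ and $b_2$ lies in $b_3$. Then matching splits into a condition on $(x_1,x_3)$ and a condition on $(x_2,x_3)$. In this case $P_{\mathbf b}$ has the form (2), so it also belongs to the reduced Skew Spectrum.

**Definition 5.2 (Isolated candidates).** Fix a profile. A *candidate* for $c\in X$ is a list $\mathbf a=(a_1,\dots,a_{k-1})$ such that $(\mathbf a,c)$ has that profile. We write $a_k=c$ and $[\mathbf a]=\bigcup_{j<k}[a_j]$. The *faces* of $(\mathbf a,c)$ are its $k$ sublists of length $k-1$. The candidate is *isolated in* $Y\subseteq X$ if no face is matched by a list with entries in $Y$, other than that face itself.

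The next lemma is proved in Appendix A.

**Lemma 5.3 (Isolating support).** *For an admissible profile and large $n$, there is a set $Y=\theta Y\subseteq X$ such that every $c\in X$ has a candidate that has its entries in $Y$ and is isolated in $Y$.*

**Proposition 5.4 (Admissibility implies completeness).** *If an admissible profile exists, the $k$-Spectrum is generically complete for large $n$. If moreover $k=3$ and $m_{\{1,2\}}=0$, so is the reduced Skew Spectrum.*

*Proof.* For each $c$, choose a candidate $\mathbf a^c$ as in Lemma 5.3. Put $Y^*=\bigcup_c[\mathbf a^c]\subseteq Y$. Both $V_+$ and $V_-$ contain functions with support exactly $Y^*$. By Proposition 4.2, it suffices to show that $d\Phi_f$ is injective for every $f$ with this support. Let $\xi$ lie in its kernel.

*Outside the support.* Let $c\notin Y^*$ and $\mathbf a=\mathbf a^c$. The derivative of $P_{(\mathbf a,c)}$ in the direction $\xi$ is
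$$\sum_{\mathbf x}\sum_{i=1}^k\xi(x_i)\prod_{j\ne i}f(x_j),$$
where $\mathbf x$ runs over the matching lists. In a nonzero term, $(x_j)_{j\ne i}$ has its entries in $Y^*$, so it equals the corresponding face. Since $c\notin Y^*$, this forces $i=k$. The profile is covered, so matching then forces $x_k=c$. The derivative is therefore $\xi(c)\prod_{j<k}f(a_j)$, and $\xi(c)=0$.

*On the support.* We now know that $\xi$ is supported on $Y^*$. Put $\eta=\xi/f$ there. Let $\mathbf a$ be any chosen candidate, and let $i<k$. The only list in $Y^*$ that matches $(\mathbf a,a_i)$ is this list itself. Differentiating $P_{(\mathbf a,a_i)}$ gives
$$\eta(a_i)+\sum_{j<k}\eta(a_j)=0.$$
Thus the numbers $\eta(a_i)$ are equal, and hence zero. The same argument applies to $\theta\mathbf a$, because $\theta Y^*=Y^*$. So $\xi=0$.

If $k=3$ and $m_{\{1,2\}}=0$, all the polynomials used belong to the reduced Skew Spectrum. ∎

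## 6. Counting and the thresholds

Let $z=z(q)>0$ solve $z(1+z)^{k-1}=q$, and put
$$W(q)=\begin{cases}q!^k\,z^{-kq}\exp\big((1+z)^k-1-z\big)&\text{for the $k$-Spectrum,}\\[2pt] q!^2\,e^{4\sqrt q}&\text{for the reduced Skew Spectrum.}\end{cases}$$
We show that both sides of the threshold are governed by the ratio $W(q)/N$.

### 6.1. Too few patterns

**Lemma 6.1 (Flexibility).** *If $3q\le n$ and $d^kW(q)<N/2$, the spectrum is generically flexible.*

*Proof.* It suffices to show that the Jacobian has a nonzero kernel at every point. The constant rank theorem then gives the required curve wherever the rank is maximal.

*Reduced Skew Spectrum.* The dimension of the space of equivariant maps is the number of patterns of pairs. This is at most
$$\sum_r\binom qr^2(q-r)!\ \le\ q!\sum_r\frac{q^r}{r!^2}\ \le\ q!\,e^{2\sqrt q}.$$
By (2), the Jacobian has rank at most $d^3W(q)<N$.

*$k$-Spectrum.* Let $H\subseteq V$ consist of the functions whose sum over any one slot vanishes when the other slots are held fixed. It is cut out by $qN/(n-q+1)$ equations, so $\dim H\ge N/2$.

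Consider $T_{\mathbf a}$ on $V^{k-1}\times H$. Suppose that a node $u$ of $a_k$ lies in no other $a_j$. In (1), fix $\phi$ away from $u$. Letting $\phi(u)$ range over all values that keep $\phi\circ a_k$ injective gives a zero sum. Therefore
$$T_{\mathbf a}=-\sum_wT_{\mathbf a[u\to w]},$$
where $w$ runs over the nodes of $\mathbf a$ outside $a_k$, and $\mathbf a[u\to w]$ is $\mathbf a$ with $u$ replaced by $w$. By induction on the number of such nodes $u$, covered patterns span the restrictions of all invariant forms to $V^{k-1}\times H$.

Since $\sum_S|S|m_S=kq$, a covered profile has
$$M=q!^kz^{-kq}\prod_{S\ne\emptyset,\{k\}}\frac{(z^{|S|})^{m_S}}{m_S!}.\tag{4}$$
Summing over all nonnegative values of the $m_S$ shows that there are at most $W(q)$ covered patterns.

Now perturb $f_1$ in a direction $\xi\in H$. The derivative of the spectrum vanishes if $T_{\mathbf a}(f_{i_1},\dots,f_{i_{k-1}},\xi)=0$ for all covered patterns and all indices. These are at most $d^{k-1}W(q)<\dim H$ linear conditions on $\xi$. ∎

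### 6.2. Enough patterns

**Lemma 6.2 (A dominant profile).** *For large $q$, there is a profile satisfying (A1), with $R=O(q^{1-1/k})$ and $M\ge W(q)q^{-O(1)}$. In the reduced case it can be chosen with $m_{\{1,2\}}=0$.*

*Proof.* For the $k$-Spectrum, take $m_S=\lfloor z^{|S|}\rfloor$ with three exceptions. Set $m_{\{k\}}=0$. Choose $m_{[k]}$ so that $a_k$ has $q$ nodes. Then choose $m_{[k-1]}$ so that the other hyperedges have $q$ nodes. Since $\sum_{S\ni j}z^{|S|}=q$,
$$m_{[k]}=z^k+z+O(1),\qquad m_{[k-1]}=z^{k-1}-z+O(1).$$
In particular $R=O(z^{k-1})$. As $k\ge3$, each $m_S$ in (4) is within $O(\sqrt\mu)$ of $\mu=z^{|S|}$. Stirling's formula gives $\mu^{m_S}/m_S!=\Omega(e^\mu/\sqrt\mu)$, and the bound on $M$ follows.

In the reduced case, let $r=\lfloor\sqrt q\rfloor$. Take
$$m_{\{1\}}=m_{\{2\}}=m_{\{1,3\}}=m_{\{2,3\}}=r,\qquad m_{[3]}=q-2r,$$
with the other entries zero. Then $R=2r$ and $M=q!^2q^{\underline{2r}}/r!^4$. Since $q^{\underline{2r}}=\Theta(q^{2r})$, Stirling's formula again gives the bound. ∎

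### 6.3. Proof of Theorems 3.1 and 3.2

For $q\ge2$, Stirling's formula gives $\log W(q)=q\,h(q)+O(\log q)$, where
$$h(q)=\begin{cases}k(k-1)\log(1+z)-(k-1)+z^{-1}-(1+z)^{1-k}&\text{for the $k$-Spectrum,}\\[2pt] 2\log q-2+4/\sqrt q&\text{in the reduced case.}\end{cases}\tag{5}$$
In both cases $qh'(q)\to k-1$, so $h'(q)\ge1/q$ for all $q$ above some constant $q_0$. For large $n$, define $q^*\ge q_0$ by
$$h(q^*)=\log n.\tag{6}$$
For the $k$-Spectrum, this number is $q_k$.

**Expansions.** Put $u=1+z(q_k)$. Then $q_k=u^k-u^{k-1}$, and (6) reads
$$\log Q=k\log u+\frac1{k-1}\Big(\frac1{u-1}-u^{1-k}\Big).$$
Thus $\log(q_k/Q)=-\frac k{(k-1)u}+O(u^{-2})$, which gives the expansion for general $k$.

For $k=3$, the right side of the display is $3\log u+\frac1{2u}+O(u^{-3})$. With $w=Q^{1/3}$, we obtain
$$u=w-\tfrac16-\tfrac1{72w}+O(w^{-2}),\qquad q_3=w^3-\tfrac32w^2+\tfrac38w+O(1).$$
In the reduced case, $q^*=Qe^{-2/\sqrt{q^*}}=Q-2\sqrt Q+O(1)$.

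**Below the threshold.** For $q\le3\sqrt n$ we have $\log N=q\log n+O(1)$. So there is a constant $C_1$, independent of $q_0$, such that
$$\log\big(W(q)/N\big)\le-q\log(q^*/q)+C_1\log n\qquad(q_0\le q\le q^*).$$
The function $q\log(q^*/q)$ is concave. At the endpoints of $[q_0,\,q^*-C\log n]$, it is asymptotic to $\frac{q_0}{k-1}\log n$ and to $C\log n$. If $q_0$ and $C$ are large enough, Lemma 6.1 therefore applies on this whole interval. It also applies for $q<q_0$, where $W(q)$ is bounded and $N\ge n$.

**Above the threshold.** It suffices to treat an arbitrary sequence $q=q(n)$ in each of two ranges.

If $q^*+C\log n\le q\le3n^{1/(k-1)}$, take the profile of Lemma 6.2. It satisfies (A1) and (A2), and
$$\log(M/N)\ge q\log(q/q^*)-O(\log n)\ge q-q^*-O(\log n).$$
Since $\log\log N=O(\log n)$, condition (A3) holds for large $C$.

If $3n^{1/(k-1)}<q\le n$, take $m_{[k]}=q$. Then $R=0$ and $M=q!^{k-1}\ge(3/e)^{(k-1)q}N$, so this profile is admissible.

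In both ranges Proposition 5.4 applies. ∎

**The parameter count is not sharp.** Without the condition $m_{\{k\}}=0$, the same computation counts all patterns and multiplies $W$ by $e^z$. For $k=3$, it would predict the coefficient $-\frac18$ in place of $\frac38$. So for about $\frac12Q^{1/3}$ consecutive ranks, the Skew Spectrum has more linearly independent features than there are weights, yet it is generically flexible.

## 7. Conclusion

The Skew Spectrum determines a generic hypergraph from rank about $e\sqrt n$ onward, far below the rank $n-1$ covered by Kakarala's theorem. Reducing the spectrum raises this threshold by only $\Theta(n^{1/3})$. Raising the order changes its exponent.

The results are asymptotic and concern generic real weights on ordered hyperedges. The ordering is essential. With symmetric weights and one orbit, there are at most $(q+1)^{2^k}$ independent features for $\binom nq$ unknowns.

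**Future directions.** We do not know whether the window of width $O(\log n)$ can be narrowed to $O(1)$. The proof also gives no efficient inversion algorithm near the threshold. Finally, it would be useful to find the corresponding threshold for random weights in $\{0,1\}$.

## Appendix A. Constructing an isolating support

We prove Lemma 5.3. Fix an admissible profile. Every $c\in X$ has
$$E=M\,(n-q)^{\underline{v-q}}\ \ge\ q!^{k-1}$$
candidates. If $\mathbf a$ is a uniformly random candidate, the pattern of $(\mathbf a,c)$ is uniform among the $M$ patterns. Given the node sets of $a_1,\dots,a_{k-1}$, their orderings are independent and uniform. Any two of $a_1,\dots,a_k$ share at least $q-R$ nodes.

Call a hyperedge *close* to $c$ if it differs from $c$ in at most $R+2$ slots. By (A2), at most $(qn)^{R+2}=e^{o(q)}$ hyperedges are close to $c$.

### A.1. Isolation in a sparse set

Fix $\delta>0$. A set $B\subseteq X$ is *sparse* if:

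- **(S1)** at most $\delta M$ of the patterns have a face matched by a list with entries in $B$;
- **(S2)** at most $2q^2$ members of $B$ have any given node set;
- **(S3)** at most $4k$ members of $B$ are close to any given hyperedge.

Subsets of sparse sets are sparse.

**Lemma A.1.** *Let $B$ be sparse and let $c\in X$. A uniformly random candidate $\mathbf a$ for $c$ is isolated in $B\cup[\mathbf a]$ with probability at least $1-\delta-o(1)$, uniformly in $B$ and $c$.*

*Proof.* We bound the probability that some face $(a_j)_{j\in J}$ is matched by a different list $(x_j)_{j\in J}$ in $B\cup[\mathbf a]$. Note that $|J|=k-1\ge2$.

By (S1), lists contained in $B$ contribute at most $\delta$. So suppose that some entry lies in $[\mathbf a]$. Any two entries share at least $q-R$ nodes, so each entry has at most $2R$ nodes outside $c$. Let $B_c$ be the set of members of $B$ with this property. By (S2),
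$$|B_c|\le2q^2(qn)^{2R}=e^{o(q)}.$$

*Step 1: we may assume that $x_j\in[a_j]$ for all $j\in J\setminus\{k\}$.* Suppose that $x_j\notin[a_j]$, and pick $l\in J\setminus\{j\}$. Condition on everything except the ordering of $a_j$. Then $x_j$ lies in the fixed set
$$F=B_c\cup\bigcup_{i<k,\ i\ne j}[a_i],$$
of size $e^{o(q)}$, and $x_l$ lies in $F\cup[a_j]$. Fix the value of $x_j$. We count the orderings of $a_j$ for which $(x_j,x_l)$ matches $(a_j,a_l)$.

If $x_l$ is a fixed member of $F$, the slot $s$ in $a_j$ of each shared node $a_l(t)$ is determined by $x_j(s)=x_l(t)$. This leaves at most $R!$ orderings.

Otherwise $x_l=a_j\circ\pi$, where $\pi$ is the identity or the transposition $(1\,2)$. Matching then says that
$$a_j(s)=a_l(t)\ \Longrightarrow\ a_j(\pi t)=x_j(s).$$
Fill the slots of $a_j$, always treating the first empty slot $s$. At most $R$ choices of $a_j(s)$ lie outside $a_l$. Among the choices $a_l(t)$, at most one has $\pi t=s$. At most one has $\pi t$ already filled, since that slot must hold $x_j(s)$. Each remaining choice forces the content of a second empty slot. The maximal number $g(i)$ of ways to complete $i$ empty slots thus satisfies
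$$g(i)\le(R+2)\,g(i-1)+q\,g(i-2).$$
This leaves at most $(R+2+\sqrt q)^q$ orderings.

Since $R=o(q)$, both counts are at most $e^{-q}q!$ for large $n$. A union bound over $e^{o(q)}$ choices completes this step.

*Step 2: if $k\in J$, we may assume that $x_k$ is a member of $B$ close to $c$.* Pick $j\in J\setminus\{k\}$. Whenever $c(t)=a_j(s)$ with $s>2$, Step 1 gives $x_k(t)=x_j(s)=c(t)$. So $x_k$ is close to $c$. The probability that a member of $[\mathbf a]$ is close to $c$ is at most $e^{o(q)}/q!=o(1)$.

*Step 3: we may assume that $x_j=a_j$ for all $j\in J\setminus\{k\}$.* Suppose that $x_j=\theta a_j$. Pick $l\in J\setminus\{j\}$ and condition as in Step 1. By Steps 1 and 2 and (S3), $x_l$ lies in a fixed set of size at most $4k$. The node $a_j(1)$ lies outside $a_l$ with probability at most $R/q$. Otherwise $a_j(1)=a_l(t)$ for some $t$, and matching forces $a_j(2)=x_l(t)$. This has probability at most $4k/(q-1)$.

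*Step 4: the last entry.* The list can now differ from the face only if $k\in J$ and $x_k\ne c$. For each of the at most $4k$ possible values of $x_k$, fix a slot $t$ with $x_k(t)\ne c(t)$. Matching forces $c(t)$ to lie outside $a_j$ for $j\in J\setminus\{k\}$. By symmetry among the nodes of $c$, this has probability at most $R/q=o(1)$. ∎

### A.2. A random sparse set

Set $\varepsilon=4^{-(2k-1)}$. Let $\lambda\ge1$ be a large constant depending only on $k$, to be chosen in Lemma A.3. Put
$$\delta=\frac{\varepsilon}{6\lambda^{k-1}},\qquad p=\lambda E^{-1/(k-1)}\le\frac\lambda{q!},\qquad L=\lceil2\log_2N\rceil.$$
By (A2), $L=O(q\log n)=o(q^2)$.

A *round* selects each hyperedge independently with probability $p$. Its *output* is the union of the sets $[x]$ over the selected $x$.

**Lemma A.2.** *The union $B$ of the outputs of $L+1$ independent rounds is sparse with probability $1-o(1)$.*

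*Proof.* For (S1), note that a pair $(x,x)$ or $(x,\theta x)$ can match $(a_j,a_l)$ only if every shared node occupies a prescribed slot of $a_j$, given $a_l$. For a random pattern, this has probability at most $2R!/q!=o(1)$. So for all but $o(M)$ patterns, every list that matches a face has its entries in $k-1$ different sets $[x]$. Such a list lies in $B$ with probability at most $(2(L+1)p)^{k-1}$.

A face is matched by at most $Nn^{v-q}$ lists. This is $O(NE/M)$, because $v=q$ or $v=O(\sqrt n)$. By (A3), the expected fraction of patterns counted in (S1) is at most
$$o(1)+O(NL^{k-1}/M)=o(1).$$
Markov's inequality gives (S1).

For (S2), the probability that at least $q^2$ orderings of a given node set are selected is at most $\big(e\lambda(L+1)/q^2\big)^{q^2}\le e^{-q^2}$. There are at most $N=e^{o(q^2)}$ node sets.

If (S3) fails at $c$, then at least $2k$ hyperedges are selected among those close to $c$ and their images under $\theta$. This has probability at most $(e^{o(q)}/q!)^{2k}$. There are $N\le M\le q!^k$ choices of $c$. ∎

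### A.3. One round

Call a set $Y'\subseteq X$ *good* if its union with the output of a fresh round is sparse with probability at least $1-\delta$. Subsets of good sets are good.

Fix $c\in X$. A round *selects* a candidate for $c$ if the entries of the candidate are distinct and all selected. A round with output $\widetilde Y$ *fails against* $Y'$ if it selects no candidate, or if it selects one that is not isolated in $Y'\cup\widetilde Y$.

**Lemma A.3.** *For a suitable $\lambda$ and large $n$, a round fails against any fixed good set with probability at most $\varepsilon$.*

*Proof.* Let $\nu$ be the number of selected candidates. All but $o(E)$ candidates have distinct entries, so $\mathbb E\nu=(1-o(1))\lambda^{k-1}$.

Let $E_j$ be the number of restrictions of candidates to $j$ given positions. By (A1), it does not depend on the positions. Shearer's inequality (Chung et al., 1986) states that a set of $(k-1)$-tuples whose projections to any $j$ coordinates have size at most $E_j$ has size at most $E_j^{(k-1)/j}$. Hence $p^jE_j\ge\lambda^j$.

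Reorderings of the entries, together with relabelings that preserve the node set of $c$, act transitively on the candidates. So every restriction extends to exactly $E/E_j$ candidates. A candidate therefore shares exactly $j$ entries with $O(E/E_j)$ candidates, and
$$\operatorname{Var}\nu\le\sum_{j=1}^{k-1}O\big(E^2E_j^{-1}p^{2(k-1)-j}\big)=O\big(\lambda^{2(k-1)-1}\big).$$
The implied constants here depend only on $k$. By Chebyshev's inequality, we can choose $\lambda$ so that $\Pr(\nu=0)\le\varepsilon/2$.

Conditioned on selecting $\mathbf a$, the output is distributed as the union of $[\mathbf a]$ and an unconditioned output. By goodness and Lemma A.1, the expected number of selected candidates that are not isolated is at most
$$\lambda^{k-1}(2\delta+o(1))\le\varepsilon/2.\qquad∎$$

### A.4. Proof of Lemma 5.3

Let $Y$ be the union of the outputs $Y_1,\dots,Y_L$ of $L$ independent rounds. Then $\theta Y=Y$. By Lemma A.2 and Markov's inequality, $Y$ is good with probability $1-o(1)$.

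Fix $c$. Suppose that $Y$ is good and that no candidate for $c$ with entries in $Y$ is isolated in $Y$. We build a graph on the rounds. For each round $\ell$ that selects a candidate, choose one such candidate and one list that violates its isolation. For each entry of that list, choose a round whose output contains it. Join $\ell$ to the chosen rounds other than $\ell$.

This graph has at most $(k-1)L$ edges. By Turán's theorem, it has an independent set $I$ with $|I|\ge L/(2k-1)$. Put $Y'=\bigcup_{\ell\notin I}Y_\ell$. This set is good, since it is contained in $Y$. Every round $\ell\in I$ fails against it: either $\ell$ selects no candidate, or its chosen violating list lies in $Y'\cup Y_\ell$.

For a fixed set $I$, condition on the rounds outside $I$. The rounds in $I$ remain independent. By Lemma A.3, the probability that $Y'$ is good and all of them fail is at most $\varepsilon^{|I|}\le4^{-L}$.

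A union bound over the at most $2^L$ sets $I$ and the $N$ hyperedges $c$ gives total probability at most $N2^{-L}\le1/N$. Hence $Y$ has the required property with probability $1-o(1)$. ∎
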